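# Distributed User-Level Private Mean Estimation Without Bias

Claude

*Autonomous unpublished manuscript*

***Abstract*—Mean estimators with user-level local differential privacy gain accuracy by projecting each user's local mean onto a small estimated range, and this makes them biased. We ask how much of the gain survives if the estimate must be exactly unbiased for every distribution. For $n$ users with $m$ samples each from a distribution on $[-B,B]$ with variance $\sigma^2$, the least possible variance is $\Theta\big(\frac{1}{n\epsilon^2}(\frac{\sigma^2}{m}+\frac{B^2}{m^2})\big)$ once $n\epsilon^2\gtrsim\log m$. This holds at each individual distribution, and one two-round protocol with one bit per user attains it at all of them. We extend the result to every dimension and find the limiting scalar constant. We also show that the entire gain is lost if unbiasedness must tolerate any heterogeneity among users.**

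## I. Introduction

User-level local differential privacy (LDP) protects a user's whole dataset from an untrusted server. Girgis, Data and Diggavi [1] showed that the error in this model can nevertheless fall with the number $m$ of samples per user. Their server privately finds a short range that probably contains all local means. Users then project onto this range and add noise proportional to its length.

The projection introduces a bias that depends on the unknown distribution, and averaging repeated runs does not remove it. Accordingly, the analysis of stochastic gradient descent (SGD) in [1] treats the estimate as unbiased only on a high-probability event. Omitting the projection restores unbiasedness, but the variance then stops falling with $m$. We ask whether one can have both properties.

**Our contributions:** We determine the least variance of an exactly unbiased protocol at every distribution, up to constants, for scalars (Theorem 1) and vectors (Theorem 2). The lower bounds allow arbitrary interaction. With enough users, they are attained without any knowledge of the distribution (Theorem 3). The variance then improves on the projection-free estimator by a factor of order between $m$ and $m^2$. The main tool is a leave-one-out statistic that is small on *every* dataset, and whose expectation is *exactly* a scalar multiple of the quantity we want. Theorem 4 shows that identically distributed users are essential.

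**Related work:** The range-then-project method of [1] follows the central-model method of [2], and was developed further in [3]–[5]. On a $d$-dimensional ball of radius $B$, the results of [4], [5] give mean squared error $dB^2/(nm\epsilon^2)$ up to logarithmic factors. These estimators are biased. Theorem 3 removes both the bias and the logarithmic factors.

Unbiased randomizers for single items are studied in [6], [7]. Applied to local means they give variance of order $dB^2/(n\epsilon^2)$, the best earlier guarantee that we know for our problem. Nikolov and Tang [8] prove lower bounds for mechanisms that are unbiased on every dataset. Kamath et al. [9] prove bias–accuracy trade-offs in the central model, and show that no purely private estimator of a Gaussian mean is unbiased.

We borrow several ideas. Leaving one sample out is the basic device of Stein's method [10]. Estimating a reciprocal by a geometric series of independent estimates is standard in Monte Carlo methods [11]. Our range estimator uses random Fourier features [12]. Shaping noise by a square root of the covariance appears in [8], [13]. Our lower bounds are Cramér–Rao and Chapman–Robbins arguments, and the latter is also used in [8].

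**Paper organization:** Section II defines the problem. Section III gives the protocols and results, and Section IV applies them to optimization. Section V contains the main proofs, which the appendices complete.

## II. Preliminaries and Problem Formulation

Let $\mathcal X=\{x\in\mathbb R^d:\|x\|\le B\}$, with the Euclidean norm. User $i\in[n]$ holds a dataset $\mathcal D_i\in\mathcal X^m$ with local mean $y_i$. All $nm$ samples are drawn independently from a distribution $P$ on $\mathcal X$, with mean $\mu=\mu_P$, covariance $\Sigma$, and total variance $\sigma^2=\operatorname{tr}\Sigma$. Throughout, $0<\epsilon\le1$ and
$$N=n\epsilon^2,\qquad \kappa=\frac{e^\epsilon+1}{e^\epsilon-1}\le\frac{2.2}{\epsilon}.$$
The letter $C$ and the symbols $\lesssim,\asymp$ refer to universal constants.

We allow fully interactive protocols [14]. In each of finitely many steps, a user chosen from the transcript so far sends a message, and users may speak repeatedly. The transcript $Z$ includes all public randomness, and the server outputs $\hat\mu(Z)$. Messages are assumed to have jointly measurable densities, which includes discrete messages. Grouping factors by sender, the density of $Z$ given $\mathcal D=(\mathcal D_1,\dots,\mathcal D_n)$ has the form
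$$p(z\mid\mathcal D)=\prod_{i=1}^n p_i(z,\mathcal D_i).\tag{1}$$

**Definition 1** (User-level LDP)**.** A protocol is user-level $\epsilon$-LDP if $p(z\mid\mathcal D)\le e^\epsilon p(z\mid\mathcal D')$ for all $z$ whenever $\mathcal D,\mathcal D'$ differ in one user's dataset.

**Definition 2** (Unbiasedness)**.** A protocol is unbiased if $\mathbb E_P\hat\mu=\mu_P$ for every distribution $P$ on $\mathcal X$. Its variance at $P$ is $\mathrm{Var}_P=\mathbb E_P\|\hat\mu-\mu_P\|^2$.

We study
$$V^*(P)=\inf\{\mathrm{Var}_P:\text{ the protocol is unbiased and user-level }\epsilon\text{-LDP}\}.$$
A protocol in this infimum may be tuned to $P$, but it must remain unbiased everywhere.

**Remark 1** (Sub-Gaussian data)**.** The bias at $(1-s)P+sP'$ is a polynomial in $s$. If it vanishes for small $s$, it vanishes at $P'$. Taking $P$ to be a point mass shows that unbiasedness for the sub-Gaussian distributions on $\mathcal X$ with any fixed positive proxy, the assumption of [1], is equivalent to Definition 2.

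We use a one-bit variant of the randomizer of [6]. To compute $\mathsf{Priv}_\rho(w)$ for $\|w\|\le\rho$, draw a fresh public standard Gaussian vector $G$. The user sends $\xi\in\{\pm1\}$ with conditional mean $\frac{\|w\|}{\kappa\rho}\operatorname{sgn}\langle G,w\rangle$, and the server records $z=\sqrt{\pi/2}\,\kappa\rho\,\xi G$. Any sign whose mean always lies in $[-1/\kappa,1/\kappa]$ is $\epsilon$-LDP. Moreover,
$$\mathbb Ez=w,\qquad \mathbb Ezz^T=\tfrac\pi2\kappa^2\rho^2I\preceq 8\rho^2\epsilon^{-2}I.\tag{2}$$
The *plain estimator* $\frac1n\sum_i\mathsf{Priv}_B(y_i)$ is therefore unbiased, with covariance at most $(8B^2/N)I$.

## III. Unbiased Private Mean Estimation

Algorithm 1 has two stages, as in [1]. The first proposes a center $c$ and a radius $\tau$. The second is unbiased whatever is proposed, so a poor proposal affects only the variance.

In the second stage, a user with samples $x_1,\dots,x_m$ sets $w_j=x_j-c$ and computes
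$$\psi_l=\left(1-\frac{\big\|\sum_{j\ne l}w_j\big\|^2+\sum_{j\ne l}\|w_j\|^2}{m^2\tau^2}\right)_+,\qquad U=\frac1m\sum_{l}\psi_l,\qquad V=\frac1m\sum_l\psi_lw_l.\tag{3}$$
The weight $\psi_l$ does not depend on $x_l$. Hence $\mathbb EV=(1-t)(\mu-c)$, where $t=1-\mathbb EU$. We will show that $\|V\|\le9\tau$ on every dataset, so $V$ needs no projection. To remove the factor $1-t$, we use the identity
$$\mu-c=(1+t+\dots+t^{k-1})\,\mathbb EV+t^k(\mu-c).\tag{4}$$
Only the last term needs the plain estimator, and its noise is multiplied by an estimate of $t^k$.

---
**Algorithm 1** $\mathsf{Mean}$

1. If $m=1$, return the plain estimator.
2. Run $\mathsf{Range}$ on half of the users to obtain $(c,\tau)$.
3. Return $\mathsf{Debias}(c,\tau,\lceil\log_2m\rceil)$, run on the other half.

---
**Algorithm 2** $\mathsf{Debias}(c,\tau,k)$ on $n$ users

**Inputs:** $c\in\mathcal X$, $\tau\ge B/m$, and an integer $1\le k\le N/500$.

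1. Form disjoint groups $\mathcal U_v,\mathcal U_w$ of size $\lfloor n/4\rfloor$, and $\mathcal U_l$ of size $\lceil128/\epsilon^2+n/(8l^2)\rceil$ for $l\in[k]$.
2. Let $\hat v$ be the average of $\mathsf{Priv}_{9\tau}(V_i)$ over $i\in\mathcal U_v$.
3. Let $\hat w$ be the average of $\mathsf{Priv}_{2B}(y_i-c)$ over $i\in\mathcal U_w$.
4. Let $\hat t_l$ be the average of $\mathsf{Priv}_1(1-U_i)$ over $i\in\mathcal U_l$.
5. Set $\Pi_0=1$ and $\Pi_j=\hat t_1\cdots\hat t_j$. Return $c+\big(\sum_{j=0}^{k-1}\Pi_j\big)\hat v+\Pi_k\hat w$.

---
**Algorithm 3** $\mathsf{Range}$ on $n$ users

1. Fix a $(B/m)$-net $\mathcal T\subset\mathcal X$ of size at most $(3m)^d$. Let $\mathcal R=\{2^jB/m:j=0,1,\dots\}\cap[0,512B]$ and $h=\lfloor m/2\rfloor$.
2. User $i$ computes $s_i^2=\frac1{2h}\sum_{j\le h}\|x_{2j}-x_{2j-1}\|^2$ from her samples, and $\hat r_i^2=256s_i^2/m+(256B/m)^2$. She rounds $\hat r_i$ up to $r_i\in\mathcal R$.
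3. Draw independent public $\omega_i\sim\mathcal N(0,I)$ and $\varphi_{i,r}\sim\mathsf{Unif}[0,2\pi)$ for $r\in\mathcal R$. Let $g_i(c,r)=\cos(\langle\omega_i,c\rangle/r+\varphi_{i,r})$.
4. User $i$ sends $\xi_i\in\{\pm1\}$ with conditional mean $g_i(y_i,r_i)/\kappa$.
5. Let $(c,r)\in\mathcal T\times\mathcal R$ maximize $\hat f(c,r)=\frac{2\kappa}n\sum_i\xi_ig_i(c,r)$. Return $(c,5r)$.

---

### A. Scalar Case

**Theorem 1.** *Let $d=1$ and $N\ge C\log(2m)$. Then $\mathsf{Mean}$ is unbiased and user-level $\epsilon$-LDP, and for every $P$,*
$$\mathrm{Var}_P(\mathsf{Mean})\asymp V^*(P)\asymp\frac1{n\epsilon^2}\left(\frac{\sigma^2}m+\frac{B^2}{m^2}\right).\tag{5}$$
*Furthermore, fix $\epsilon$ and $P$ with $\sigma>0$. If $m\to\infty$ and $n/\log m\to\infty$, then*
$$V^*(P)=(1+o(1))\,\frac\pi2\left(\frac{e^\epsilon+1}{e^\epsilon-1}\right)^2\frac{\sigma^2}{nm}.\tag{6}$$

Thus $\mathsf{Mean}$ has uniformly minimum variance among unbiased protocols, up to a universal factor. Section V proves (5), and Appendix C proves (6).

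**Remark 2** (The price of unbiasedness)**.** For sub-Gaussian data, the high-probability error bound of [1] has no term in $B$. Unbiasedness adds the square of $B/m$, which is the order of the *item-level* sensitivity of a local mean. This term is harmless when $m\gtrsim B^2/\sigma^2$. The constant in (6) is the efficient constant for a Gaussian mean [15], although in the Gaussian model itself no unbiased estimator exists [9].

### B. Vector Case

The next result holds for every number of users. Define
$$\Phi_a(P)=\frac1{N}\left(\frac{(\operatorname{tr}\Sigma^{1/2})^2}{m}+\frac{dB^2}{m^2}+dB^2e^{-aN}\right).$$

**Theorem 2.** *For all $n,m,d$ and $P$,*
$$\tfrac14\,\Phi_{1.1}(P)\le V^*(P)\le C\,\Phi_{1/500}(P).$$

When $N\ge1000\log m$, the exponential terms can be dropped and the two sides agree up to a constant. The upper bound uses a protocol tuned to $P$. The following protocols need no tuning.

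**Theorem 3.** *(i) If $N\ge Cd\log(2m)$, then $\mathsf{Mean}$ is unbiased and user-level $\epsilon$-LDP. At every $P$ it satisfies*
$$\mathrm{Cov}_P(\hat\mu)\preceq\frac CN\left(\frac{\sigma^2}m+\frac{B^2}{m^2}\right)I.$$
*(ii) If $N\ge C(d^4+d^2\log(2m))$, then a single unbiased, user-level $\epsilon$-LDP protocol, with four rounds and one bit per user, has $\mathrm{Var}_P\le C\,V^*(P)$ for every $P$.*

Section V proves Theorem 2 and part (i). Part (ii) is proved in Appendix D.

**Remark 3** (Biased versus unbiased protocols)**.** Part (i) gives worst-case error $O(dB^2/(nm\epsilon^2))$. This matches the lower bound of [5] for sequentially interactive protocols that may be biased. The condition $N\gtrsim d\log m$ is also the one used by the biased estimator in [5]. We have not optimized the term $d^4$ in (ii), or the server's running time, which is exponential in $d$.

It is essential that the target is the mean of a common distribution.

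**Theorem 4.** *Fix $P$ and $\eta>0$. Suppose a user-level $\epsilon$-LDP protocol satisfies $\mathbb E\hat\mu=\frac1n\sum_i\mu_{P_i}$ whenever each user $i$ samples from some $P_i$ within total variation distance $\eta$ of $P$. Then, for every $m$,*
$$\mathrm{Var}_P\ge\frac{dB^2}{1.1\,n\epsilon^2}.$$

The proof is in Section V. In particular, a protocol that is unbiased for the empirical mean of every dataset cannot beat the plain estimator's bound by more than a constant, even at a point mass.

## IV. Stochastic Optimization

Let $F(\theta)=\mathbb Ef(\theta;x)$ be convex and $H$-smooth on a closed convex set of diameter $D$. Assume that the gradients $\nabla f(\theta;x)$ have mean $\nabla F(\theta)$, norm at most $B$, and total variance at most $\sigma^2$. Split the users into $T$ equal cohorts. In each step of projected SGD, run $\mathsf{Mean}$ on the sample gradients of a new cohort.

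**Corollary 1.** *If $N/T\ge Cd\log(2m)$, the whole procedure is user-level $\epsilon$-LDP. With a suitable constant step size, its average iterate satisfies*
$$\mathbb EF(\bar\theta)-\min F\lesssim\frac{HD^2}T+D\sqrt{\frac d{n\epsilon^2}}\left(\frac\sigma{\sqrt m}+\frac Bm\right).$$

*Proof.* Each user sends at most one private bit. With conditionally unbiased gradients of variance at most $v^2$, SGD has error $O(HD^2/T+Dv/\sqrt T)$ [16, Theorem 6.3]. Theorem 3(i) supplies such gradients with $v^2\lesssim\frac{dT}N(\sigma^2/m+B^2/m^2)$. ∎

The expectation is unconditional, so it includes the runs in which range estimation fails.

## V. Proofs of the Main Results

In Algorithm 1, every user sends at most one sign, with mean in $[-1/\kappa,1/\kappa]$. Privacy follows once we check that $V$ is a valid input to $\mathsf{Priv}_{9\tau}$. Call $(c,\tau)$ *good* for $P$ if
$$\tau^2\ge4\|\mu-c\|^2+8\sigma^2/m.$$

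**Lemma 1.** *Let $c\in\mathcal X$ and $\tau\ge B/m$. On every dataset, $0\le U\le1$ and $\|V\|\le9\tau$. For every $P$, we have $\mathbb EV=(1-t)(\mu-c)$ with $t=1-\mathbb EU$. If $(c,\tau)$ is good, then $t\le1/4$.*

*Proof.* The bound on $U$ is clear. Put $R=m\tau$, $S=\sum_jw_j$ and $Q=\sum_j\|w_j\|^2$. A subscript $-l$ omits the $l$-th term.

If at most one $\psi_l$ is positive, then $\|V\|\le2B/m\le9\tau$. Otherwise, take $l\neq l'$ with $\psi_l,\psi_{l'}>0$. Then
$$Q\le Q_{-l}+Q_{-l'}<2R^2,\qquad \|S\|\le\|S_{-l}\|+\|w_l\|\le\|S_{-l}\|+Q_{-l'}^{1/2}<2R.$$
For every $j$,
$$\|S_{-j}\|^2+Q_{-j}=\|S\|^2+Q-2\langle S,w_j\rangle.$$
So $\psi_0=(1-(\|S\|^2+Q)/R^2)_+$ satisfies $|\psi_j-\psi_0|\le2\|S\|\|w_j\|/R^2$. Also $\psi_0\|S\|\le R$, since $\psi_0=0$ when $\|S\|\ge R$. Therefore
$$m\|V\|\le\psi_0\|S\|+\frac{2\|S\|Q}{R^2}\le9R.$$

Since $\psi_l$ and $w_l$ are independent, $\mathbb E\psi_lw_l=(\mathbb E\psi_l)(\mu-c)$, which gives the formula for $\mathbb EV$. Finally,
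$$t\le\frac{\mathbb E[\|S_{-1}\|^2+Q_{-1}]}{R^2}=\frac{m(m-1)\|\mu-c\|^2+2(m-1)\sigma^2}{m^2\tau^2},$$
and this is at most $1/4$ for a good pair. ∎

The next two lemmas are proved in Appendices A and B.

**Lemma 2.** *$\mathsf{Debias}(c,\tau,k)$ is unbiased. Its covariance is always at most $\frac CN2^k(\tau^2+B^2)I$. If $(c,\tau)$ is good, its covariance is at most $\frac CN(\tau^2+4^{-k}B^2)I$.*

**Lemma 3.** *Let $m\ge2$ and $N\ge Cd\log(2m)$. With probability at least $1-m^{-3}$, $\mathsf{Range}$ returns a good pair with $\tau^2\lesssim\sigma^2/m+B^2/m^2$.*

*Proof of Theorem 3(i).* The case $m=1$ follows from (2). For $m\ge2$, the two stages use disjoint users, so the output is unbiased conditionally on $(c,\tau)$. Its covariance is thus the average of the conditional covariances.

On the event of Lemma 3, Lemma 2 gives the claimed bound because $4^{-k}\le m^{-2}$. Outside that event, we still have $\tau\lesssim B$ and $2^k\le2m$. This case contributes at most $m^{-3}\cdot CmB^2/N$ in each direction. ∎

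*Proof of Theorem 2.* We prove the upper bound and then bound $V^*(P)$ below by each of the three terms.

• **Upper bound.** If $N<500$, use the plain estimator. Otherwise set
$$M=M(\Sigma)=\frac{\Sigma^{1/2}}{\operatorname{tr}\Sigma^{1/2}}+\frac Id,$$
omitting the first term if $\Sigma=0$. Then
$$\operatorname{tr}M\le2,\qquad M^{-1}\preceq dI,\qquad \operatorname{tr}(M^{-1}\Sigma)\le(\operatorname{tr}\Sigma^{1/2})^2.\tag{7}$$
Run $\mathsf{Debias}$ on the samples $M^{-1/2}x$, which lie in the ball of radius $B\sqrt d$, with
$$c=M^{-1/2}\mu,\qquad\tau^2=\frac{8(\operatorname{tr}\Sigma^{1/2})^2}m+\frac{dB^2}{m^2},\qquad k=\lfloor N/500\rfloor.$$
Multiply its output by $M^{1/2}$. This protocol is unbiased for every distribution. At $P$ the pair is good by (7), so Lemma 2 bounds the variance by $\operatorname{tr}M\cdot\frac CN(\tau^2+4^{-k}dB^2)\lesssim\Phi_{1/500}(P)$.

• **Likelihood ratios.** Fix an unbiased private protocol with $\mathrm{Var}_P<\infty$. Let $\chi=e^\epsilon+e^{-\epsilon}-2\le1.1\epsilon^2$. For transcripts $z$ of positive density, normalize the factors in (1):
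$$L_i(z,D)=\frac{p_i(z,D)}{\mathbb E_{D'\sim P^m}\,p_i(z,D')}\in[e^{-\epsilon},e^\epsilon].$$
Every $\ell\in[e^{-\epsilon},e^\epsilon]$ satisfies $(\ell-e^\epsilon)(\ell-e^{-\epsilon})\le0$, that is,
$$(\ell-1)^2\le\chi\ell.\tag{8}$$
For any $\mathcal I\subseteq[n]$ and any fixed datasets $D_i$,
$$\mathbb E_P\prod_{i\in\mathcal I}L_i(Z,D_i)=1.\tag{9}$$
Indeed, the product is the likelihood ratio of the transcript when the users in $\mathcal I$ hold these datasets and the others sample from $P$.

• **The covariance term.** Let $e_1,\dots,e_d$ be an orthonormal eigenbasis of $\Sigma$, with eigenvalues $\lambda_a$. For $\lambda_a>0$, define
$$f_a(x)=\frac{\langle e_a,x-\mu\rangle}{\sqrt{\lambda_a}},\qquad F_a(D)=\frac1{\sqrt m}\sum_{j=1}^mf_a(x_j),\qquad h_{ia}(z)=\mathbb E_{D\sim P^m}[L_i(z,D)F_a(D)].$$
For small $|s|$, the measure $(1+sf_a)P$ is a distribution whose mean moves by $s\sqrt{\lambda_a}$ along $e_a$. Its transcript likelihood ratio is a polynomial in $s$ with bounded coefficients, and the linear coefficient is $\sqrt m\sum_ih_{ia}$. Unbiasedness therefore gives
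$$\sqrt{\lambda_a}=\sqrt m\;\mathbb E_P\Big[\langle e_a,\hat\mu-\mu\rangle\sum_ih_{ia}(Z)\Big].$$
For $i\ne i'$, (9) gives $\mathbb E_Ph_{ia}h_{i'a}=(\mathbb EF_a)^2=0$. Summing over $a$ and applying Cauchy–Schwarz,
$$(\operatorname{tr}\Sigma^{1/2})^2\le m\,\mathrm{Var}_P\sum_{i}\mathbb E_P\sum_ah_{ia}^2.\tag{10}$$
The $F_a$ are centered and orthonormal under $P^m$. By Bessel's inequality and (8),
$$\sum_ah_{ia}(z)^2\le\mathbb E_{D\sim P^m}(L_i(z,D)-1)^2\le\chi.$$
Hence $\mathrm{Var}_P\ge(\operatorname{tr}\Sigma^{1/2})^2/(nm\chi)$.

• **The two range terms.** For each $a\in[d]$, choose $x\in\{\pm Be_a\}$ with $|\langle e_a,x-\mu\rangle|\ge B$. For $0<s\le1$, let $P_s=(1-s)P+s\delta_x$. We can write $P_s^m=(1-\theta)P^m+\theta\nu$, where $\theta=1-(1-s)^m$ and $\nu$ is a distribution on datasets.

Put $\ell_i=\int L_i(Z,D)\,d\nu(D)$. The transcript likelihood ratio of $P_s$ is $\Lambda=\prod_i(1+\theta(\ell_i-1))$. By (8),
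$$\Lambda^2\le\prod_i\big(1+2\theta(\ell_i-1)+\theta^2\chi\ell_i\big).$$
The right side is affine in each $\ell_i$. By (9), its expectation is its value at $\ell_1=\dots=\ell_n=1$. So $\mathbb E_P\Lambda^2\le(1+\theta^2\chi)^n$.

Unbiasedness gives $\mathbb E_P[(\hat\mu-\mu)(\Lambda-1)]=s(x-\mu)$. Applying Cauchy–Schwarz along $e_a$ and summing over $a$ yields
$$\mathrm{Var}_P\ge\frac{d\,s^2B^2}{(1+\theta^2\chi)^n-1}.$$
As $s\to0$, the right side tends to $dB^2/(nm^2\chi)$. At $s=1$, it is at least $dB^2e^{-n\chi}/(n\chi)$. Averaging the three lower bounds proves the theorem. ∎

Equation (5) is the case $d=1$ of Theorems 2 and 3(i).

*Proof of Theorem 4.* Keep the notation above, and assume $\mathrm{Var}_P<\infty$. Let user $i$ sample from $P_s$ and all others from $P$. The equality $\mathbb E\hat\mu=\mu+s(x-\mu)/n$ holds for small $s$. Both sides are polynomials in $s$, so it holds at $s=1$. With $\ell_i=L_i(Z,(x,\dots,x))$, summing over $i$ gives
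$$\mathbb E_P\Big[(\hat\mu-\mu)\sum_i(\ell_i-1)\Big]=x-\mu.$$
By (8) and (9), the variables $\ell_i-1$ are orthogonal and have second moment at most $\chi$. Thus $B^2\le n\chi\,\mathbb E_P\langle e_a,\hat\mu-\mu\rangle^2$. Summing over $a$ finishes the proof. ∎

## Appendix A: Proof of Lemma 2

The groups exist because $\sum_l|\mathcal U_l|\le129k/\epsilon^2+\pi^2n/48\le n/2$. They are disjoint, so $\hat v,\hat w,\hat t_1,\dots,\hat t_k$ are independent. We have $\mathbb E\hat v=\mathbb EV$, $\mathbb E\hat w=\mu-c$ and $\mathbb E\Pi_j=t^j$. Lemma 1 and (4) now give unbiasedness.

Since $n\ge500$, we have $\lfloor n/4\rfloor\ge n/5$. By (2),
$$\mathrm{Cov}(\hat v)\preceq\frac{40(9\tau)^2}NI,\qquad\mathrm{Cov}(\hat w)\preceq\frac{160B^2}NI,\qquad\mathrm{Var}(\hat t_l)\le\min\Big\{\frac1{16},\frac{64l^2}N\Big\}.$$
Let $q=(t^2+1/16)^{1/2}$. Then $\mathbb E\Pi_j^2\le q^{2j}$, and telescoping gives
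$$\mathrm{Var}(\Pi_j)=\prod_{l\le j}\big(t^2+\mathrm{Var}(\hat t_l)\big)-t^{2j}\le q^{2j-2}\sum_{l\le j}\mathrm{Var}(\hat t_l)\le\frac{64j^3q^{2j-2}}N.$$
Write $A=\sum_{j<k}\Pi_j$ and $J=\sum_{j=1}^kj^{3/2}q^{j-1}$. Minkowski's inequality gives $\mathbb EA^2\le J^2$ and $\mathrm{Var}(A)\le64J^2/N$.

For independent scalars $X,Y$, we have $\mathrm{Var}(XY)=\mathbb E[X^2]\mathrm{Var}(Y)+\mathrm{Var}(X)(\mathbb EY)^2$. Apply this to both terms of the output, using $\|\mathbb E\hat v\|\le9\tau$ and $\|\mathbb E\hat w\|\le2B$. For every unit vector $e$,
$$\mathrm{Var}\langle e,\hat\mu\rangle\lesssim\frac{\tau^2J^2+B^2k^3q^{2k-2}}N.$$
We always have $q^2\le17/16$, so $J^2$ and $k^3q^{2k-2}$ are both $O(2^k)$. For a good pair, $q^2\le1/8$, so $J=O(1)$ and $k^3q^{2k-2}=O(4^{-k})$. ∎

## Appendix B: Proof of Lemma 3

Let $r_*^2=256\sigma^2/m+(256B/m)^2$. Call a local dataset *typical* if
$$\tfrac12r_*^2\le\hat r_i^2\le\tfrac32r_*^2\qquad\text{and}\qquad\|y_i-\mu\|\le r_*/4.$$
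The statistic $s_i^2$ averages $h\ge m/3$ independent variables in $[0,2B^2]$ with mean $\sigma^2$. In particular $\hat r_i\le129B$, so $r_i$ is well defined. Also $\mathrm{Var}(s_i^2)\le6B^2\sigma^2/m$. By Chebyshev's inequality, the first condition fails with probability at most
$$\frac{24B^2\sigma^2/m}{(\sigma^2+256B^2/m)^2}\le\frac6{256}.$$
The second fails with probability at most $16\sigma^2/(mr_*^2)\le16/256$. So a dataset is typical with probability at least $0.9$. On typical datasets $\hat r_i$ varies by a factor less than $2$. Hence $r_i$ takes at most two values there, both in $[r_*/\sqrt2,3r_*]$.

Averaging over the phases and then over $\omega_i$ gives
$$\mathbb E\hat f(c,r)=f(c,r):=\mathbb E\Big[\mathbb 1\{r_i=r\}\,e^{-\|y_i-c\|^2/(2r^2)}\Big].$$
The terms $2\kappa\xi_ig_i(c,r)$ are independent and bounded by $5/\epsilon$. By Hoeffding's inequality, $|\hat f-f|\le0.05$ on all of $\mathcal T\times\mathcal R$, except with probability
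$$2(3m)^d(10+\log_2m)\,e^{-N/20000}\le m^{-3}.$$
Assume that this uniform bound holds.

Some $r_0$ satisfies $\Pr[\text{typical},\,r_i=r_0]\ge0.45$. Take $c_0\in\mathcal T$ within distance $B/m\le r_*/256$ of $\mu$. Then
$$f(c_0,r_0)\ge0.45\,e^{-(1/4+1/256)^2}\ge0.4.$$
The selected pair therefore has $f(c,r)\ge0.3$. Atypical datasets contribute at most $0.1$. So some typical dataset has $r_i=r$ and $e^{-\|y_i-c\|^2/(2r^2)}\ge0.2$, which forces $\|y_i-c\|\le2r$.

It follows that $r_*/\sqrt2\le r\le3r_*$ and $\|c-\mu\|\le2r+r_*/4\le2.4r$. Finally,
$$4\|c-\mu\|^2+8\sigma^2/m\le23.04r^2+r_*^2/32\le(5r)^2.$$
The returned pair is good, and $\tau\le15r_*$. ∎

## Appendix C: The Constant in Theorem 1

**Lower bound.** We use the following result of [15]. For $\epsilon\le1$, the output of any $\epsilon$-LDP channel applied to $\mathcal N(\theta,1)$ has Fisher information at most $2/(\pi\kappa^2)$. At $\theta=0$, with input $G$ and output $Z$, this says
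$$\mathbb E\big[(\mathbb E[G\mid Z])^2\big]\le\frac2{\pi\kappa^2}.$$

In (10), Bayes' rule gives $h_{i1}(Z)=\mathbb E_P[F_1(\mathcal D_i)\mid Z]$. The variable $F_1(\mathcal D_i)$ has unit variance and converges in distribution to $\mathcal N(0,1)$. We can therefore couple $\mathcal D_i$ with a standard Gaussian $G$, using independent auxiliary randomness, so that $\mathbb E(F_1(\mathcal D_i)-G)^2\to0$.

The channel from $G$ to $Z$ is $\epsilon$-LDP, because $G$ affects $Z$ only through $\mathcal D_i$. Thus $\mathbb E_Ph_{i1}^2\le2/(\pi\kappa^2)+o(1)$, uniformly over users and protocols. Substituting in (10) gives the lower bound in (6).

**Upper bound.** We change the weights in (3) so that $V$ approximates a multiple of a sign. Fix $\gamma\in(0,1/4)$. Implied constants in this proof may depend on $P,\epsilon,\gamma$. Let
$$g(s)=\max\{-1,\min\{1,s/\gamma\}\},\qquad\phi(s)=e^{s^2/2}\int_s^\infty g(y)e^{-y^2/2}\,dy.$$
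Then $s\phi(s)-\phi'(s)=g(s)$. Since $g$ is Lipschitz with Gaussian mean zero, $\phi$ and $\phi'$ are bounded and $\phi'$ is Lipschitz [10, Lemma 2.4]. Gaussian integration by parts gives $\mathbb E\phi(G)=\mathbb E[Gg(G)]=:\alpha_\gamma$, which tends to $\sqrt{2/\pi}$ as $\gamma\to0$.

Set $c=\mu$ and $a_j=(x_j-c)/(\sigma\sqrt m)$, so that $|a_j|=O(m^{-1/2})$ on every dataset. Put $S=\sum_ja_j$, $Q=\sum_ja_j^2$, and
$$\zeta(q)=(1-m^{1/4}|q-1|)_+,\qquad\tilde\psi_l=\phi(S-a_l)\,\zeta(Q-a_l^2).$$
If some $\tilde\psi_l$ is nonzero, then $Q=O(1)$, and so $\sum_l|a_l|^3=O(m^{-1/2})$. In that case, the Lipschitz bound on $\zeta$ and Taylor expansion of $\phi$ give
$$\sum_l\tilde\psi_la_l=\zeta(Q)\big(S\phi(S)-Q\phi'(S)\big)+O(m^{-1/4})=\zeta(Q)g(S)+O(m^{-1/4}).$$
Hence $|\sum_l\tilde\psi_la_l|\le1+O(m^{-1/4})$ on every dataset.

Under $P$, we have $\mathbb E|Q-a_1^2-1|=O(m^{-1/2})$, and $S-a_1$ is asymptotically standard normal. Therefore $u:=\mathbb E_P\tilde\psi_1\to\alpha_\gamma$. Define $U$ and $V$ as in (3), with weights $\psi_l=\tilde\psi_l/u$. On every dataset,
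$$|U|=O(1),\qquad|V|\le\rho=(1+o(1))\frac{\sigma}{\alpha_\gamma\sqrt m}.$$

Run $\mathsf{Debias}$ with these weights, $k=\lceil\log_2m\rceil$, and two further changes:

- Use $\lfloor\gamma n\rfloor$ users for $\hat w$, $\lfloor\gamma n/k\rfloor$ users for each $\hat t_l$, and the rest for $\hat v$.
- Privatize a scalar $w$ with known bound $b$ as $\kappa b\,\xi$, where the sign $\xi$ has mean $w/(\kappa b)$.

This protocol is user-level $\epsilon$-LDP. Each $\psi_l$ is still a function of the samples other than $x_l$, so (4) shows that it is unbiased for every distribution.

At $P$, the variables $\hat v,\hat w,\hat t_l$ are independent and centered, and $\mathbb E\hat t_l^2\le\beta=O(k/n)\to0$. Consequently,
$$\mathrm{Var}_P\le\frac1{1-\beta}\cdot\frac{\kappa^2\rho^2}{(1-2\gamma)n}+O\Big(\frac{\beta^k}n\Big).$$
Eventually $\beta^k\le m^{-2}$. Thus $\limsup nm\,V^*(P)\le\kappa^2\sigma^2/((1-2\gamma)\alpha_\gamma^2)$. Letting $\gamma\to0$ proves (6). ∎

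## Appendix D: Proof of Theorem 3(ii)

Let $\Gamma=(\operatorname{tr}\Sigma^{1/2})^2+dB^2/m$. By Theorem 2, it suffices to achieve variance $O(\Gamma/(Nm))$. The plain estimator does so for $m=1$, so assume $m\ge2$.

Each user in the first half forms the $\lfloor m/2\rfloor$ matrices $\frac12(x_{2j}-x_{2j-1})(x_{2j}-x_{2j-1})^T$. These are i.i.d. vectors in $\mathbb R^{d^2}$, with mean $\Sigma$, norm at most $2B^2$, and total variance at most $2B^2\sigma^2$. Run $\mathsf{Mean}$ on them. Project the result onto the positive semidefinite cone to obtain $\hat\Sigma$, which does not increase the error.

Write $\delta=\|\hat\Sigma-\Sigma\|_F$. Since $B^2/m\le\Gamma/d$ and $\sigma^2+B^2/m\le\Gamma$, part (i) gives
$$\mathbb E\delta^2\lesssim\frac{d^2}N\cdot\frac{B^2}m\Big(\sigma^2+\frac{B^2}m\Big)\le\frac{d\,\Gamma^2}N\lesssim\frac{\Gamma^2}{d^3}.$$
The Hoffman–Wielandt inequality states that the ordered eigenvalues satisfy $\sum_a(\hat\lambda_a-\lambda_a)^2\le\delta^2$. By Hölder's inequality,
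$$\operatorname{tr}\hat\Sigma^{1/2}\le\operatorname{tr}\Sigma^{1/2}+\sum_a|\hat\lambda_a-\lambda_a|^{1/2}\le\operatorname{tr}\Sigma^{1/2}+d^{3/4}\delta^{1/2}.$$
Let $M=M(\hat\Sigma)$. Applying (7) to $\hat\Sigma$, and using $\|M^{-1}\|_F\le d^{3/2}$,
$$\operatorname{tr}(M^{-1}\Sigma)\le(\operatorname{tr}\hat\Sigma^{1/2})^2+d^{3/2}\delta\le2(\operatorname{tr}\Sigma^{1/2})^2+3d^{3/2}\delta.$$
Hence $\mathbb E\operatorname{tr}(M^{-1}\Sigma)\lesssim\Gamma$.

The second half of the users run $\mathsf{Mean}$ on the samples $M^{-1/2}x$, with radius $B\sqrt d$, and the server multiplies the output by $M^{1/2}$. The protocol has four rounds, and each user sends at most one private bit. By part (i), it is unbiased conditionally on $M$, and
$$\mathrm{Var}_P\lesssim\mathbb E\left[\frac{\operatorname{tr}M}N\left(\frac{\operatorname{tr}(M^{-1}\Sigma)}m+\frac{dB^2}{m^2}\right)\right]\lesssim\frac\Gamma{Nm}.\qquad∎$$
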